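# SHARP COMPLEXITY EXPONENTS FOR A COMMON ZERO OF TWO MONOTONE OPERATORS UNDER A FIXED ACCURACY CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two maximal monotone operators with a common zero in the unit ball are accessed through resolvents of freely chosen index. The errors are not disclosed, and they obey Rockafellar's relative accuracy criterion with a fixed tolerance $\eta<1$. We show that in $\mathbb R^d$ the least number of evaluations with which a randomized method can reach a mean residual $\varepsilon\le\eta$ is
$$\Big(\frac{1-\varepsilon^2}{1-\eta^2}\Big)^{d/2},$$
up to a factor polynomial in $d/\varepsilon$. For $\varepsilon>\eta$, $O((\varepsilon-\eta)^{-2})$ evaluations suffice in any Hilbert space. In infinite dimensions, no deterministic method converges to a solution on all instances, even weakly, if the tolerances are bounded away from zero.

*Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 65J15, 90C60.

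*Key words and phrases.* Maximal monotone operator, proximal point algorithm, relative error, convex feasibility, oracle complexity.

## 1. Introduction

By a theorem of von Neumann, alternating projections onto two closed subspaces of a Hilbert space $H$ converge in norm. For two intersecting closed convex sets they converge weakly (Bregman [4]), but not always in norm (Hundal [7]). This has motivated the design of strongly convergent methods for the more general problem
$$\text{find } z\in S:=A^{-1}(0)\cap B^{-1}(0),\tag{1.1}$$
where $A$ and $B$ are maximal monotone and $S\neq\emptyset$; see, for instance, [3].

These methods use the resolvents $J^A_\beta=(I+\beta A)^{-1}$ and $J^B_\beta$, which can seldom be evaluated exactly. Under the relative accuracy criterion of Rockafellar [12], an evaluation at $x$ returns a point $y$ with
$$y=J_\beta(x+e),\qquad \|e\|\le\eta\|y-x\|.\tag{1.2}$$
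For the proximal point algorithm, Rockafellar required the successive tolerances $\eta_n$ to be summable, and Han and He [6] reduced this to $\sum\eta_n^2<\infty$. Wang and Xu [16] treated (1.1) with the contraction proximal point algorithm
$$x_{n+1}=\alpha_nu+\delta_nx_n+\gamma_ny_n.\tag{1.3}$$
Here the weights are positive with sum one, and $y_n$ satisfies (1.2) at $x_n$, alternately for $A$ and $B$. They proved that $(x_n)$ converges in norm to the projection $P_Su$ if $\gamma_n$ and the indices are bounded away from zero, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum\eta_n^2<\infty$ [16, Theorem 3.2]. They also showed that the last condition can be replaced by $\eta_n^2/\alpha_n\to0$.

All these criteria force the tolerances to vanish. We ask whether this is due to the algorithms or to the problem, and what the best possible method can achieve when $\eta$ stays fixed.

A *call* specifies one of the two operators, a point $x$ and an index $\beta>0$. Its *answer* is any $y$ satisfying (1.2). The error $e$ may depend on the whole history and is not disclosed. A *method* is any rule that selects calls and outputs from the previous answers. It need not be linear or stay in the span of the answers, and it may be randomized (in which case we assume it to be measurable). By translating and scaling, we assume that $S$ meets the unit ball, and we put
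$$\operatorname{res}(x)=\tfrac12\big(\|x-J_1^Ax\|+\|x-J_1^Bx\|\big).$$
For the normal cones of two convex sets, this is the mean distance to the sets.

Let $N_d(\eta,\varepsilon)$ be the least number of calls with which some method in $\mathbb R^d$ finds $x$ with $\operatorname{res}(x)\le\varepsilon$, with probability at least $2/3$, for all such operators and all admissible answers. Our main result, Theorem 3.6, determines this number up to a factor polynomial in $d/\varepsilon$. In particular,
$$\lim_{d\to\infty}\frac{\log\big(1+N_d(\eta,\varepsilon)\big)}{d}=\max\Big\{0,\ \frac12\log\frac{1-\varepsilon^2}{1-\eta^2}\Big\},\qquad \varepsilon,\eta\in(0,1).\tag{1.4}$$
Thus the cost changes abruptly at $\varepsilon=\eta$. Above this level it is bounded independently of the dimension (Theorem 3.2). Below it, the cost is exponential, already for two straight lines. For tolerances bounded away from one, the cost is polynomial in $d/\varepsilon$ for all $\varepsilon$ exactly when $\eta=O(\sqrt{(\log d)/d})$.

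We also settle the question of convergence for deterministic methods (Theorem 4.1). For positive tolerances bounded away from one, a method that always converges exists if and only if $\dim H<\infty$ or $\liminf\eta_n=0$.

Three comments on the model are needed. First, only calls are counted. For operators other than normal cones, our upper bounds use large indices, and extremely large ones in Theorem 3.6. The lower bounds hold for all indices. Second, the obstruction is specific to having two operators: for a single operator, one call with a large index gives a small residual (Lemma 2.1). Third, the method cannot use $e$, just as (1.3) uses only $y_n$. If $e$ is known, it provides a separating half-space, with which Solodov and Svaiter [14] allow a constant tolerance. Our lower bounds do not apply to that setting.

Recent studies of persistent errors and of sharp error conditions include [8, 15, 17]; they concern a single problem of inclusion or optimization. Closer in spirit are the results on approximately convex functions and erroneous oracles [2, 11, 13], which give thresholds for the admissible error in terms of the dimension. To our knowledge, neither a formula such as (1.4) nor a bound for all methods for (1.1) under (1.2) was known.

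Our lower bounds use hidden directions and resisting oracles, ideas that go back to Nemirovsky and Yudin [10]. The main work lies in the matching upper bound, which rests on a volume estimate for arbitrary convex sets (Lemma 2.5). It also uses the algorithms of [5, 9] and a determinant-doubling argument of the kind found in [1].

## 2. Preliminaries

We write $\mathbb B_R$ for the closed ball of radius $R$ about $0$, $P_K$ for the projection onto a closed convex set $K$, and $|K|$ for volume. We fix $\bar\eta<1$, assume $0<\eta\le\bar\eta$, and put
$$\rho=(1-\eta^2)^{-1/2}.$$
Constants $C$, and the polynomials in our bounds, depend only on $\bar\eta$. In $\mathbb R^d$ we assume $d\ge2$ and put $\mu=1-1/d$, so that $\mu^d\ge1/4$.

**Lemma 2.1.** *Let $y$ satisfy (1.2) for the operator $A$. Then*
$$\|x-p\|^2\ge(1-\eta^2)\|x-y\|^2-2\langle x+e-y,\,p-y\rangle,\qquad p\in H.\tag{2.1}$$
*Moreover, if $0\in Az$, then*

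(i) $\langle x-y,z-y\rangle\le\eta\|x-y\|\|z-y\|$;

(ii) $\|x-y\|\le\rho\|x-z\|$;

(iii) *$Ay$ contains a vector of norm at most $2\|x-y\|/\beta$.*

*Proof.* Inequality (2.1) follows from the identity
$$\|x-p\|^2=\|x-y\|^2-\|e\|^2+\|p-y+e\|^2-2\langle x+e-y,p-y\rangle.$$
Since $(x+e-y)/\beta\in Ay$, we have (iii), and monotonicity gives $\langle x+e-y,z-y\rangle\le0$. This yields (i) and, by (2.1), also (ii). □

For $\gamma>0$ and $R\ge1$, let $Z_A(\gamma,R)$ be the closed convex hull of
$$\{y\in\mathbb B_R:\ Ay\cap\mathbb B_\gamma\ne\emptyset\}.$$

**Lemma 2.2.** *If $A$ has a zero $z\in\mathbb B_1$, then $z\in Z_A(\gamma,R)$ and*
$$\|x-J^A_1x\|\le\operatorname{dist}(x,Z_A(\gamma,R))+2\sqrt{R\gamma},\qquad x\in H.$$

*Proof.* The first assertion is clear. Let $p\in Z_A(\gamma,R)$ and $q=J_1^Ap$, so that $\|q-z\|\le R+1$. If $y\in\mathbb B_R$ and $v\in Ay\cap\mathbb B_\gamma$, monotonicity gives
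$$\langle p-q,y-q\rangle\le\langle v,y-q\rangle\le4R\gamma.$$
The resulting bound is affine in $y$, so it holds for $y=p$. Hence $\|p-q\|\le2\sqrt{R\gamma}$. It remains to use that $I-J_1^A$ is nonexpansive. □

**Lemma 2.3.** *Let $0<s<1$, $x\ne a$ and $\nu=(x-a)/\|x-a\|$. If $\langle\nu,z-a\rangle\le s\|z-a\|$, then*
$$\operatorname{dist}(x,[a,z])\le s\|x-z\|+\sqrt{1-s^2}\,\langle\nu,x-z\rangle.$$

*Proof.* Put $c=\sqrt{1-s^2}$, $y=P_{[a,z]}x$ and $m=(x-y)/\|x-y\|$, with $m=0$ if $x=y$. Then
$$\|x-y\|\le\langle m,x-z\rangle,\qquad \|x-y\|\le\langle m,x-a\rangle.$$
If $\langle m,\nu\rangle\ge c$, then $\|m-c\nu\|\le s$, and the first inequality gives the claim. Otherwise the second gives
$$\|x-y\|\le c\|x-a\|=c\langle\nu,x-z\rangle+c\langle\nu,z-a\rangle.$$
By the hypothesis, $c\langle\nu,z-a\rangle\le s\|P_{\nu^\perp}(z-a)\|=s\|P_{\nu^\perp}(z-x)\|\le s\|x-z\|$. □

An *$\omega$-test* for a set $D$ accepts every point of $D$ and rejects every point at distance more than $\omega$ from $D$. On other points it may behave arbitrarily. We need two known algorithms.

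**Lemma 2.4** ([5, 9]). *Let $D\subset\mathbb R^m$ be compact and convex, lying between two known concentric balls of radii $r<R$, and let $0<\xi<1$.*

(i) *For some $\Pi$ bounded by a polynomial in $m+\log(R/r)+\log(1/\xi)$, at most $\Pi$ uses of a $2^{-\Pi}r$-test suffice to find, for a given convex $1$-Lipschitz function $f$, a point $w$ with $\operatorname{dist}(w,D)\le\xi r$ and $f(w)\le\min_Df+\xi r$.*

(ii) *For some $\Pi$ bounded by a polynomial in $m+R/r+\log(1/\xi)$, at most $\Pi$ uses of a $2^{-\Pi}r$-test suffice to generate a point whose law is within $\xi$, in total variation, of the uniform law on $D$.*

*Proof.* Part (i) is convex minimization with a weak membership oracle [5, Theorem 4.3.13].

For (ii), start the hit-and-run walk uniformly in the inner ball. All its iterates have density at most $V=(R/r)^m$ relative to the uniform law. By [9, Theorem 1.1], the walk is within $\xi/2$ of that law after $O(m^2(R/r)^2\log(2V/\xi))$ steps.

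The walk can be simulated with a test. For small $\zeta>0$, outside an event of probability $Vm\zeta$, a given iterate lies in the copy of $D$ shrunk by $1-\zeta$ about the centre of the balls. The ball of radius $\zeta r$ about the iterate then lies in $D$. Bisection with a $\zeta^3r^2/(4R)$-test locates the ends of any chord through the iterate to within $\zeta^2r$. This changes the law of the next step by $O(\zeta)$. It suffices to take $\log(1/\zeta)$ polynomially large. □

The next lemma produces the exponent in (1.4). Suppose that a convex set $D$ is enlarged towards an unknown point $z$ beyond one of its supporting hyperplanes. The lemma gives a distribution, independent of $z$, whose samples reveal the enlargement with a controlled probability.

**Lemma 2.5.** *Let $D\subset\mathbb R^d$ be compact and convex, let $a\in D$, and let $\nu$ be a unit vector with $\langle\nu,t-a\rangle\le0$ for all $t\in D$. For $0<s<\theta<1$ and $\delta>0$, put*
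$$k=\frac s\theta,\qquad\lambda=\sqrt{\frac{1-\theta^2}{1-s^2}},\qquad\sigma=\frac{\delta sk(1-k)}{4d},$$
$$\Phi(w)=\operatorname{dist}(w,D)-k\langle\nu,w-a\rangle,\qquad\Omega=\{w:\Phi(w)\le(1+1/d)\sigma\}.$$
*Then $\Omega$ contains the ball of radius $\sigma/2$ about $a$, and $\operatorname{dist}(w,D)\le\delta/(2d)$ on $\Omega$. Suppose further that*
$$\|z-a\|\ge\delta,\qquad\langle\nu,z-a\rangle\ge s\|z-a\|,\tag{2.2}$$
*and let $D'=\mu D+\frac1d[a,z]$. Then a uniformly distributed point $w\in\Omega$ satisfies*
$$\operatorname{dist}(w,D')\le\sqrt{1-\theta^2}\,\operatorname{dist}(w,D),\qquad\operatorname{dist}(w,D)\ge\frac\sigma{4d}\tag{2.3}$$
*with probability at least*
$$p=\frac{sk(1-k)}{240\,d^3}\,\lambda^{d+1}.$$

*Proof.* We may take $a=0$. The function $\Phi$ is convex and $2$-Lipschitz, and $\Phi(0)=0$. Since $\langle\nu,w\rangle\le\operatorname{dist}(w,D)$, we have $\Phi\ge(1-k)\operatorname{dist}(\cdot,D)$. The first two assertions follow. Put $v=z/\|z\|$ and
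$$h(w)=\sigma+k\langle\nu,w\rangle,\qquad L=\{\Phi\le\sigma\}=\{w:\operatorname{dist}(w,D)\le h(w)\},$$
$$U=\{\zeta:\|\zeta\|\le1+k\langle\nu,\zeta\rangle\}.$$
By convexity $\Omega\subset(1+1/d)L$, so $|\Omega|\le3|L|$.

*Step 1: a large Minkowski sum.* If $w\in L$ and $t=P_Dw$, then $\|w-t\|\le h(t)+k\langle\nu,w-t\rangle$. Thus $0\le h(t)\le\sigma$ and $w\in t+h(t)U$. Hence $L$ is covered by the $d$ sets $F_j+(j\sigma/d)U$, where
$$F_j=\{t\in D:(j-1)\sigma/d\le h(t)\le j\sigma/d\},\qquad 1\le j\le d.$$
Choose $j$ for which this sum has the largest volume, and put $F=\mu F_j\subset D$ and $b=\mu j\sigma/d$. Since $h(\mu t)=\mu h(t)+\sigma/d$, we obtain
$$h\ge b\ \text{ on }F,\qquad\frac\sigma{2d}\le b\le\sigma,\qquad|F+bU|\ge\frac{|L|}{4d}.\tag{2.4}$$

*Step 2: passing to a cap.* Let $q=1-k^2$. The set $U$ is an ellipsoid with centre $k\nu/q$, semiaxis $1/q$ along $\nu$, and remaining semiaxes $1/\sqrt q$. Put
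$$U'=\{\zeta\in U:\langle\zeta,v-s\nu\rangle\ge\theta\},\qquad s'=\langle\nu,v\rangle\ge s.$$
An affine map of $U$ onto the unit ball takes $U'$ to a cap whose base is at signed distance
$$\frac{\theta-k(s'-s)/q}{\sqrt{(s'-s)^2/q^2+(1-s'^2)/q}}=\frac{\theta-ks'}{\sqrt{(\theta-ks')^2+q(1-\theta^2)}}$$
from the centre. This expression decreases in $s'$ and equals $\sqrt{1-\lambda^2}$ at $s'=s$.

The cap therefore contains a cone with base radius $\lambda$ and height $\lambda^2/2$. That cone contains a cylinder of radius $\mu\lambda$ and height $\lambda^2/(2d)$. Stacking such cylinders, we see that at most $5d/\lambda$ translates of $U'$ cover $\mu\lambda U$. Since the convex set $F$ contains a translate of $\mu\lambda F$, the set $W=F+bU'$ satisfies
$$|W|\ge\frac\lambda{5d}|F+b\mu\lambda U|\ge\frac\lambda{5d}(\mu\lambda)^d|F+bU|\ge\frac{\lambda^{d+1}}{80d^2}|L|.\tag{2.5}$$

*Step 3: moving along $v$.* Let $w=t+b\zeta$ with $t\in F$ and $\zeta\in U'$. By (2.4) and the definitions of $U$ and $U'$,
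$$\langle\zeta,v\rangle\ge\theta(1+k\langle\nu,\zeta\rangle)\ge\theta\|\zeta\|,\qquad h(w)\ge b(1+k\langle\nu,\zeta\rangle)\ge b\max\{\|\zeta\|,\tfrac12\}.\tag{2.6}$$
In particular, $W\subset L$. On $L$ we have $-\sigma/k\le\langle\nu,\cdot\rangle\le\sigma/(1-k)$. Hence every chord of $L$ parallel to $v$ has length at most
$$\ell=\frac\sigma{sk(1-k)}=\frac\delta{4d}.$$

Prolong the chord through $w$ in the direction $v$ by a segment of length $\sigma/d$, and let $w'$ lie on the added segment. Then $\sigma\le\Phi(w')\le\sigma+\sigma/d$. Therefore $w'\in\Omega$ and
$$\operatorname{dist}(w',D)\ge h(w')\ge h(w)\ge\sigma/(4d).$$
The projection of $w'$ onto the line $t+\mathbb Rv$ is $t+\alpha v$, where $\alpha=b\langle\zeta,v\rangle+\|w'-w\|$. Since $\|\zeta\|\le1/(1-k)$, we have $0\le\alpha\le3\ell\le\|z\|/d$, so this projection belongs to $D'$. By (2.6), its distance from $w'$ is at most
$$\sqrt{1-\theta^2}\,b\|\zeta\|\le\sqrt{1-\theta^2}\,h(w).$$
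Thus $w'$ satisfies (2.3).

Every line parallel to $v$ that meets $W$ does so in length at most $\ell$, and it carries an added segment of length $\sigma/d$. By Fubini's theorem, the points of $\Omega$ satisfying (2.3) have volume at least $sk(1-k)|W|/d$. Now apply (2.5) and $|\Omega|\le3|L|$. □

## 3. Algorithms and complexity

Throughout this section we fix $z\in S\cap\mathbb B_1$, which is unknown to the method. Let $K$ be a closed convex set containing $z$. We call $\nu\in\mathbb B_1$ an *$(s,\delta)$-direction for $K$ at $x$* if
$$\operatorname{dist}(x,K)\le s\|x-z\|+\sqrt{1-s^2}\,\langle\nu,x-z\rangle+\delta.$$
Both of our algorithms use the following contraction iteration with anchor $0$:
$$x_0=0,\qquad x_{n+1}=P_{\mathbb B_1}\Big((1-\alpha s)x_n-\frac\alpha2\sqrt{1-s^2}\,(\nu_n+\nu_n')\Big),\qquad\alpha=\frac1{2\sqrt T}.\tag{3.1}$$
The output is $\bar x=(x_0+\dots+x_{T-1})/T$.

**Lemma 3.1.** *If $\nu_n$ and $\nu_n'$ are $(s,\delta)$-directions at $x_n$ for $K_1$ and $K_2$, respectively, for all $n<T$, then*
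$$\tfrac12\big(\operatorname{dist}(\bar x,K_1)+\operatorname{dist}(\bar x,K_2)\big)\le s+\delta+2/\sqrt T.$$

*Proof.* Put $g_n=sx_n+\frac12\sqrt{1-s^2}(\nu_n+\nu_n')$, so that $\|g_n\|\le2$. Since $\|z\|\le1$,
$$\|x_n-z\|\le\tfrac12(1+\|x_n-z\|^2)\le1+\langle x_n,x_n-z\rangle.$$
The mean distance from $x_n$ to the two sets is therefore at most $s+\delta+\langle g_n,x_n-z\rangle$. Also,
$$2\alpha\langle g_n,x_n-z\rangle\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+4\alpha^2.$$
Sum over $n<T$ and use the convexity of the distance functions. □

**Theorem 3.2.** *In any Hilbert space, a deterministic method with $2T$ calls finds $\bar x$ such that $\operatorname{res}(\bar x)\le\eta+3/\sqrt T$.*

*Proof.* Run (3.1) with $s=\eta$, calling both operators at $x_n$ with index $\beta=49\rho^2T$. If $y_n$ is the answer for $A$, take $\nu_n=(x_n-y_n)/\|x_n-y_n\|$, or $\nu_n=0$ if $y_n=x_n$. Define $\nu_n'$ in the same way for $B$.

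By Lemma 2.1(ii) and (iii), $y_n\in K_1:=Z_A(4\rho/\beta,3\rho)$. By Lemmas 2.1(i) and 2.3, $\nu_n$ is an $(\eta,0)$-direction for $K_1$. The same holds for $B$. Lemmas 3.1 and 2.2 give
$$\operatorname{res}(\bar x)\le\eta+2/\sqrt T+2\sqrt{12\rho^2/\beta}\le\eta+3/\sqrt T.\qquad\square$$

To go below the level $\eta$, we must construct $(s,\delta)$-directions with $s<\eta$. Let now $H=\mathbb R^d$. We first show that the answers for a suitable random index behave like approximate nearest points in one fixed convex set $K$. This means that the answer $y$ to a call at $x$ satisfies
$$y\in K,\qquad\|x-y\|\le\rho\operatorname{dist}(x,K)+\kappa.\tag{3.2}$$

**Lemma 3.3.** *Let $R_0\ge1$ and $0<\kappa<1$. Without making any call, one can draw an index $\beta$ for which the following holds with probability at least $11/12$. There is a closed convex set $K\ni z$, independent of the calls and answers, such that all calls to $A$ with index $\beta$ at points of $\mathbb B_{R_0}$ satisfy (3.2), and*
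$$\|x-J_1^Ax\|\le\operatorname{dist}(x,K)+\kappa,\qquad x\in\mathbb R^d.\tag{3.3}$$

*Proof.* Put
$$R=R_0+\rho(R_0+1),\quad\omega=\frac\kappa{2\rho},\quad\gamma=\Big(\frac\omega{3R}\Big)^2,\quad Z_j=Z_A(\gamma^j,R),\quad\beta_j=2R\gamma^{-j}\qquad(j\ge1).$$
The sets $Z_j$ decrease, and each satisfies (3.3) by Lemma 2.2.

Let $y$ answer a call at $x\in\mathbb B_{R_0}$ with index $\beta_j$. By Lemma 2.1, $y\in Z_j$. For each point $p$ of the set generating $Z_{j+1}$, monotonicity gives
$$\langle x+e-y,p-y\rangle\le2R\beta_j\gamma^{j+1}=4R^2\gamma.$$
This extends to all $p\in Z_{j+1}$. By (2.1),
$$\|x-y\|\le\rho\big(\operatorname{dist}(x,Z_{j+1})+\omega\big).$$
Hence (3.2) holds with $K=Z_j$, unless some $p_j\in Z_j$ has $\operatorname{dist}(p_j,Z_{j+1})>\omega$.

Such points $p_j$ are $\omega$-separated in $\mathbb B_R$. There are therefore at most $m=\lceil(1+2R/\omega)^d\rceil$ exceptional values of $j$. Draw $j$ uniformly from $\{1,\dots,12m\}$ and take $\beta=\beta_j$. □

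The set $K$ may be very thin, so Lemma 2.4 cannot be applied to it directly. The next lemma gives almost exact access to the part of $K$ that lies in an ellipsoid built from the answers.

**Lemma 3.4.** *Let $R=6\rho$ and $0<\xi<1$. There are $\kappa\in(0,1)$ and an integer $M$, bounded by a polynomial in $d+\log(1/\xi)$, with the following property. Suppose that $K\ni0$ is closed and convex, and that all calls are made in $\mathbb B_{R+1}$ and satisfy (3.2). Then the method can maintain an ellipsoid $\mathcal E$ centred at $0$ such that:*

(i) *$\mathcal E$ changes exactly when an answer lies outside it, and this happens fewer than $M$ times;*

(ii) *for any $w\in\mathbb B_{R+1}$, a number of calls polynomial in $d+\log(1/\xi)$ either changes $\mathcal E$ or yields $P_Dw$ to within $\xi$, where $D=K\cap\mathcal E\cap\mathbb B_R$.*

*Proof.* Let $\Lambda\ge2$ be a parameter, chosen below, and put $\kappa=\Lambda^{-d-2}$. All answers have norm at most $R_1=(1+\rho)(R+1)+1$. Keep a list $y_1,\dots,y_m$, initially empty, and set
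$$Q=\sum_iy_iy_i^{\mathsf T},\qquad\mathcal E=\{y:\langle(Q+\kappa^2I)^{-1}y,y\rangle\le1\}.$$
Every $y_i$ belongs to $\mathcal E$. When an answer lies outside $\mathcal E$, append it to the list. This at least doubles $\det(Q+\kappa^2I)$, so
$$2^m\le(1+mR_1^2/\kappa^2)^d.$$
Thus (i) holds with $M=\lceil Cd^2\log\Lambda\rceil$.

One of the $d+1$ intervals $(\Lambda^{-i-1},\Lambda^{-i}]$, $1\le i\le d+1$, contains no eigenvalue of $Q^{1/2}$. Denote it by $(\tau,\Lambda\tau]$, so that $\kappa\le\tau\le\Lambda^{-2}$. Let $E$ be spanned by the eigenvectors of $Q^{1/2}$ with eigenvalues greater than $\Lambda\tau$. Then
$$\|y-P_Ey\|\le2\tau,\qquad y\in\mathcal E.\tag{3.4}$$
If $E=\{0\}$, then $0$ approximates $P_Dw$ to within $2\tau$. Otherwise give $E$ the Euclidean norm $\|t\|_Q=\|(Q|_E)^{-1/2}t\|$. It satisfies
$$\Lambda\tau\|t\|_Q\le\|t\|\le\sqrt MR_1\|t\|_Q.\tag{3.5}$$

Put $r=1/(2MR_1)$. The set $D$ contains all sums $\sum\alpha_iy_i$ with $0\le\alpha_i\le2r$, and hence contains $r\sum y_i+rQ^{1/2}\mathbb B_1$. Also $\|P_Ey\|_Q\le\sqrt2$ on $\mathcal E$. So $P_ED$ lies between known concentric $Q$-balls of radii $r$ and $3$.

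We test a point $t\in E$ as follows. Reject it if $\|t\|>R$. Otherwise make a call at $t$, and accept if the answer satisfies $\|t-y\|\le3\rho\tau$. By (3.2) and (3.4), all points of $P_ED$ are accepted. Conversely, suppose that $t$ is accepted and $y\in\mathcal E$. Shrinking $y$ radially into $\mathbb B_R$ gives a point of $D$ within $6\rho\tau$ of $t$. By (3.5), we thus have a $(6\rho/\Lambda)$-test for $P_ED$ in the $Q$-norm, for as long as $\mathcal E$ is unchanged.

Let $0<\xi'<1$, and apply Lemma 2.4(i) to $t\mapsto\|w-t\|/(\sqrt MR_1)$ on $P_ED$. In view of (3.4) and (3.5), we obtain $t$ with
$$\operatorname{dist}(t,D)\le\xi',\qquad\|w-t\|\le\operatorname{dist}(w,D)+\xi',$$
provided that $\log\Lambda$ exceeds a fixed polynomial in $d+\log M+\log(1/\xi')$. Since $\log M=O(\log d+\log(1+\log\Lambda))$, this can be arranged with $\log\Lambda$ polynomial in $d+\log(1/\xi')$.

Finally, $\|t'-P_Dw\|^2\le\|w-t'\|^2-\operatorname{dist}(w,D)^2$ for all $t'\in D$. Hence $\|t-P_Dw\|\le C\sqrt{\xi'}$, and we take $\xi'=(\xi/C)^2$. □

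We can now improve the tolerance from $\eta$ to $s$.

**Lemma 3.5.** *Let $0<s\le\eta$ and $\delta,\chi\in(0,1)$. Suppose that $K\ni z$ is closed and convex, and that calls in $\mathbb B_{11\rho}$ satisfy (3.2) with $\kappa$ sufficiently small in terms of $d,\eta,s,\delta$. Then, for any $x\in\mathbb B_1$, an $(s,3\delta)$-direction for $K$ at $x$ can be found with probability at least $1-\chi$, using at most*
$$C\Big(\frac d{s\delta\chi}\Big)^C\Big(\frac{1-s^2}{1-\eta^2}\Big)^{d/2}$$
*calls.*

*Proof.* Make one call at $x$ and move the origin to the answer. In the new coordinates $0\in K$, $\|x\|\le3\rho$ and $\|z\|\le5\rho$. With $R=6\rho$, (3.2) holds on $\mathbb B_{R+1}$.

Define $\theta\in(\eta,1)$ by $\sqrt{1-\theta^2}=\mu/\rho$, and take $k,\sigma,p$ from Lemma 2.5. We have $k\ge s$ and $1-k^2\ge\theta^2-\eta^2\ge1/(d\rho^2)$. Therefore
$$\frac1\sigma\le\frac{Cd^2}{\delta s^2},\qquad\frac1p\le\frac{Cd^4}{s^2}\Big(\frac{1-s^2}{1-\eta^2}\Big)^{d/2}.\tag{3.6}$$

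Apply Lemma 3.4 with an accuracy $\xi\le\min\{\delta^2,\sigma/4\}$ specified below. Run the following procedure, and restart it whenever $\mathcal E$ changes. There are at most $M$ runs, and $D$ is fixed during each of them.

1. Compute $\tilde a$ within $\xi$ of $a=P_Dx$. If $\|x-\tilde a\|\le2\delta$, return $0$.
2. Otherwise let $\Omega$ be the set of Lemma 2.5 for $D$, $a$ and $\nu=(x-a)/\|x-a\|$. Repeat $\lceil(2/p)\log(M/\chi)\rceil$ times the following trial: generate a point whose law is within $p/2$ of the uniform law on $\Omega$, and make a call there if it lies in $\mathbb B_{R+1}$.
3. Return $\tilde\nu=(x-\tilde a)/\|x-\tilde a\|$.

*Implementation.* In step 2 we have $\|x-a\|\ge\delta$ and $\|\tilde\nu-\nu\|\le\xi/\delta$. By Lemma 3.4(ii), we can evaluate $\Phi$ on $\mathbb B_{R+1}\supset\Omega$ to within $C\xi/\delta$. Since $\Phi$ is convex and $\Phi(a)=0$, this provides a $C\xi/(\delta\sigma)$-test for $\Omega$. Moreover, $\Omega$ lies between the balls of radii $\sigma/4$ and $C$ about $\tilde a$.

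By Lemma 2.4(ii) and (3.6), one trial needs a number of tests polynomial in $d/(s\delta)$, and $\log(1/\xi)$ can be taken polynomial in the same quantity. This fixes $\xi$, and then $M$. We take $\kappa$ small enough for Lemma 3.4 and less than $\sigma/(4d^2)$. The stated bound on the number of calls follows.

*Correctness.* If step 1 returns $0$, then $\operatorname{dist}(x,K)\le3\delta$, so $0$ is an $(s,3\delta)$-direction. Consider now a run that reaches step 2.

Case 1: (2.2) fails. If $\langle\nu,z-a\rangle<s\|z-a\|$, then $\nu$ is an $(s,0)$-direction by Lemma 2.3. If $\|z-a\|<\delta$, then
$$s\|x-z\|+\sqrt{1-s^2}\,\langle\nu,x-z\rangle\ge\|x-a\|-\delta,$$
so $\nu$ is an $(s,\delta)$-direction. Since $\|\tilde\nu-\nu\|\le\delta$ and $\|x-z\|\le2$, the vector $\tilde\nu$ is an $(s,3\delta)$-direction in both situations.

Case 2: (2.2) holds. Since $\|a\|\le\|x\|\le3\rho$ and $\|z\|\le5\rho$, the set $D'$ of Lemma 2.5 lies in $K\cap\mathbb B_{R-1/d}$. Suppose that a trial point $w\in\Omega$ satisfies (2.3). Its answer $y$ obeys
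$$\|w-y\|\le\rho\operatorname{dist}(w,D')+\kappa\le\mu\operatorname{dist}(w,D)+\kappa<\operatorname{dist}(w,D).$$
Hence $y\notin D$. On the other hand, $\operatorname{dist}(y,D')\le2\operatorname{dist}(w,D)\le1/d$, so $y\in K\cap\mathbb B_R$. It follows that $y\notin\mathcal E$, and the procedure restarts.

Thus in Case 2 each trial causes a restart with conditional probability at least $p/2$, either while its point is being generated or at the final call. The run reaches step 3 with probability at most $\chi/M$. Summing over the runs completes the proof. □

**Theorem 3.6.** *Let $\bar\eta<1$. There is a constant $C$ such that, for all $d\ge2$ and $\varepsilon,\eta\in(0,\bar\eta]$,*
$$\frac GC-1\ \le\ N_d(\eta,\varepsilon)\ \le\ C\Big(\frac d\varepsilon\Big)^CG,\qquad\text{where }\ G=\max\Big\{1,\frac{1-\varepsilon^2}{1-\eta^2}\Big\}^{d/2}.$$
*The lower bound holds even if $A$ and $B$ are known to be the normal cones of two lines.*

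*Proof. Upper bound.* Increasing $\eta$ if necessary, we may assume that $\varepsilon\le\eta$. Put
$$s=\mu\varepsilon,\qquad\delta=\frac\varepsilon{6d},\qquad T=\lceil\delta^{-2}\rceil,\qquad\chi=\frac1{12T}.$$
Choose $\kappa\le\delta$ small enough for Lemma 3.5. Apply Lemma 3.3 to each operator with $R_0=11\rho$. Then run (3.1) with the directions supplied by Lemma 3.5, stopping if a subroutine exceeds its budget of calls.

The probability of any failure is at most $2/12+2T\chi=1/3$. If there is none, Lemma 3.1 and (3.3) give
$$\operatorname{res}(\bar x)\le s+3\delta+2\delta+\kappa\le\varepsilon.$$
Since $1-s^2\le(1-\varepsilon^2)(1+2\rho^2/d)$, the number of calls is at most $C(d/\varepsilon)^CG$.

*Lower bound.* Put $s=(\varepsilon^2+12/d)^{1/2}$. If $d<14$ or $s\ge\eta$, then $G\le C$ and there is nothing to prove. Otherwise put
$$c=\sqrt{1-s^2},\qquad\lambda=\sqrt{1-\eta^2}/c<1.$$
Fix a unit vector $\nu$, and draw $z$ uniformly from the unit sphere of $\nu^\perp$. Let $K_\pm$ be the line through $z$ and $a_\pm=\pm(s/c)\nu$. Its unit direction is $v_\pm=cz\mp s\nu$. Let $A$ and $B$ be the normal cones of these lines, so that all resolvents are projections.

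A call for $K_\pm$ at $x$ is answered by $a_\pm$ whenever
$$|\langle x-a_\pm,v_\pm\rangle|\le\eta\|x-a_\pm\|.\tag{3.7}$$
This is admissible, with $e=-\langle x-a_\pm,v_\pm\rangle v_\pm$. All other calls are answered exactly.

Fix a point $x=\alpha\nu+x'$ with $x'\perp\nu$, and put $t=\langle x',z\rangle$. Since $s^2+c^2(1-\lambda^2)=\eta^2$, the Cauchy–Schwarz inequality shows that (3.7) holds if $t^2\le(1-\lambda^2)\|x'\|^2$. For $x'\ne0$, the variable $1-t^2/\|x'\|^2$ has density proportional to $q^{(d-4)/2}(1-q)^{-1/2}$ on $(0,1)$. The substitution $q=\lambda^2q'$ therefore gives
$$\Pr\{\text{(3.7) fails}\}\le\lambda^{d-2}.\tag{3.8}$$

Next,
$$\operatorname{dist}(x,K_\pm)^2=\big(s(1-t)\mp c\alpha\big)^2+\|x'\|^2-t^2,$$
so the triangle inequality in $\mathbb R^2$ yields
$$\operatorname{res}(x)^2\ge s^2(1-t)^2+\|x'\|^2-t^2.$$
By Markov's inequality, $t^2\le6\|x'\|^2/(d-1)$ with probability at least $5/6$. In that event,
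$$\operatorname{res}(x)^2\ge s^2(1-t)^2+\frac d{12}t^2\ge\Big(\frac1{s^2}+\frac{12}d\Big)^{-1}>\varepsilon^2.\tag{3.9}$$

Take a method with $N$ calls and fix its random choices. Consider the run in which every answer is $a_\pm$. Its calls and its output do not depend on $z$. By (3.8), the actual run differs from it with probability at most $N\lambda^{d-2}$. By (3.9), its output succeeds with probability at most $1/6$. Averaging over the random choices, we get $2/3\le1/6+N\lambda^{d-2}$.

Finally, $1-\varepsilon^2\le(1-s^2)(1+12\rho^2/d)$, and hence
$$N\ge\tfrac12\lambda^{2-d}\ge\tfrac12\rho^{-2}\exp(-6\rho^2)\,G.\qquad\square$$

Formula (1.4) follows at once. We record two further consequences.

**Corollary 3.7.** (i) *Let $0<\eta_d\le\bar\eta$. Then $N_d(\eta_d,\varepsilon)$ is bounded by a polynomial in $d/\varepsilon$, for all $d\ge2$ and $0<\varepsilon\le\bar\eta$, if and only if $\eta_d^2=O((\log d)/d)$.*

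(ii) *If $\dim H=\infty$ and $0<\varepsilon<\eta$, no method with a bounded number of calls achieves $\operatorname{res}\le\varepsilon$ with probability $2/3$ on all instances.*

*Proof.* We always have $G\le\exp(\rho^2\eta^2d/2)$, while $G\ge\frac12\exp(\eta^2d/2)$ for $\varepsilon=\bar\eta/\sqrt d$. This proves (i).

For (ii), repeat the proof of the lower bound with $z$ drawn from the unit sphere of a $(d-1)$-dimensional subspace of $\nu^\perp$. A component of $x'$ orthogonal to this subspace can only decrease the two exceptional probabilities. Let $d\to\infty$. □

## 4. Accuracy criteria and strong convergence

Corollary 3.7(ii) excludes uniform bounds on the number of calls, but it does not exclude convergence. In a separable space, for example, a method could search a dense sequence. We now show that this does not help.

In this section the $n$th call has a prescribed tolerance $\eta_n$, and after it the method outputs a point $z_n$.

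**Theorem 4.1.** *Let $H$ be a real Hilbert space, $u\in H$, and $0<\eta_n\le\bar\eta<1$. The following statements are equivalent.*

(i) *Some deterministic method has $z_n\to P_Su$ in norm, for all maximal monotone $A,B$ with $S\ne\emptyset$ and all admissible answers.*

(ii) *Some deterministic method has $z_n$ converging weakly to a point of $K_1\cap K_2$, for all admissible answers, whenever $A,B$ are the normal cones of closed convex sets $K_1,K_2$ with a common point in $\mathbb B_1$.*

(iii) *$\dim H<\infty$ or $\liminf_{n\to\infty}\eta_n=0$.*

*Proof.* Clearly (i) implies (ii).

(iii) ⇒ (i). If $\liminf\eta_n=0$, choose a subsequence of calls with square-summable tolerances. Run (1.3) on those calls and ignore the others. The result of Wang and Xu stated in Section 1 applies.

If $\dim H<\infty$, put $\bar\rho=(1-\bar\eta^2)^{-1/2}$. In round $j$, call both operators with index $1$ at each point of a finite $1/j$-net of $u+\mathbb B_j$. Retain the points that are within $\bar\rho/j$ of both of their answers. Until the next round is complete, output a retained point nearest to $u$, or $u$ if there is none.

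By Lemma 2.1(ii), for large $j$ a net point within $1/j$ of $P_Su$ is retained. Every retained point has residual at most $2\bar\rho/j$. So the outputs are bounded, and their cluster points lie in $S$ and are no farther from $u$ than $P_Su$ is. Hence $z_n\to P_Su$.

(ii) ⇒ (iii). Suppose that $\dim H=\infty$ and $\eta:=\inf\eta_n>0$. Write $H=H_0\oplus\mathbb R$. For a convex $\eta$-Lipschitz function $g$ on $H_0$, let
$$K_1=\{(p,t):t\ge g(p)\},\qquad K_2=H_0\times\{0\}.$$
Calls for $K_2$ are answered exactly. A call for $K_1$ at $(p,t)$ is answered by $(p,\max\{t,g(p)\})$. This is admissible: if $t<g(p)$, take $e=(g(p)-t)(p^*,0)$ with $p^*\in\partial g(p)$. Thus the answers are determined by the values $g(p_n)$, where $p_n$ is the $H_0$-component of the $n$th call.

Fix a deterministic method. We construct $g$ while the method runs, keeping a finite family of affine functions and an orthonormal set that initially consists of one vector $v_0\in H_0$. The value $g_n$ used in the $n$th answer is the maximum of the current family at $p_n$. These values will be positive, and later changes to the family will preserve them. The construction proceeds in phases $j=1,2,\dots$.

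*At the start of phase $j$*, add the function
$$f_j(p)=c_j\big(1-2(-1)^j\langle v_0,p\rangle\big).$$
Here $c_j>0$ is so small that $c_j(2+2^{j+1})\le\eta$ and $f_j(p_i)\le g_i$ for all earlier calls.

*At the $n$th call*, extend the orthonormal set by a vector $v_n\in H_0$ orthogonal to $p_1,\dots,p_n$. Before answering, add the function
$$c_n'\big(1-2^n\langle v_n,p\rangle\big),\qquad0<c_n'\le\min\{2^{-n}\eta,g_1,\dots,g_{n-1}\}.$$
Earlier values are preserved, and $g_n\ge c_n'>0$.

*Phase $j$ ends* after its first call for which $(-1)^j\langle v_0,z_n\rangle\ge1/4$. At that moment, extend the orthonormal set by a vector $w_j\in H_0$ orthogonal to $p_1,\dots,p_n$, and replace $f_j$ by
$$f_j-2^{j+1}c_j\langle w_j,\cdot\rangle.$$
This changes no value at the points already called.

Each function is modified at most once, and all of them are $\eta$-Lipschitz. Let $g$ be the supremum of their final forms. Consider the two points
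$$\pm\tfrac12v_0+\sum_{n\ge1}2^{-n}v_n+\sum_j2^{-j}w_j,$$
where the last sum runs over the completed phases. Their squared norms are at most $\frac14+\frac13+\frac13<1$. Every function in the final family is nonpositive at both points, except for the function $f_j$ of a phase that never ends, which vanishes at one of them.

Hence $g$ is finite, convex and $\eta$-Lipschitz, and $K_1\cap K_2$ meets $\mathbb B_1$. Moreover $g(p_n)=g_n$ for all $n$, so the run we constructed is the run of the method on this instance.

Case 1: some phase $j$ never ends. Then eventually $(-1)^j\langle v_0,z_n\rangle<1/4$, whereas every $z\in K_1\cap K_2$ satisfies $(-1)^j\langle v_0,z\rangle\ge1/2$.

Case 2: every phase ends. Then $\langle v_0,z_n\rangle$ is at least $1/4$ infinitely often and at most $-1/4$ infinitely often.

In neither case does $(z_n)$ converge weakly to a point of $K_1\cap K_2$. □

## References

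[1] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci. **74** (2008), 97–114.

[2] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin, *Escaping the local minima via simulated annealing: optimization of approximately convex functions*, Proc. 28th Conference on Learning Theory, 2015, 240–265.

[3] O. A. Boikanyo and G. Morosanu, *A contraction proximal point algorithm with two monotone operators*, Nonlinear Anal. **75** (2012), 5686–5692.

[4] L. M. Bregman, *The method of successive projection for finding a common point of convex sets*, Sov. Math. Dokl. **6** (1965), 688–692.

[5] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[6] D. Han and B. S. He, *A new accuracy criterion for approximate proximal point algorithms*, J. Math. Anal. Appl. **263** (2001), 343–354.

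[7] H. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[8] B. K. Le, B. S. Mordukhovich and M. A. Théra, *Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions*, arXiv:2606.01536.

[9] L. Lovász and S. Vempala, *Hit-and-run from a corner*, SIAM J. Comput. **35** (2006), 985–1005.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] A. Risteski and Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, Advances in Neural Information Processing Systems **29** (2016).

[12] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[13] Y. Singer and J. Vondrák, *Information-theoretic lower bounds for convex optimization with erroneous oracles*, Advances in Neural Information Processing Systems **28** (2015).

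[14] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal. **6** (1999), 59–70.

[15] A. Vasin et al., *On solving minimization and min-max problems by first-order methods with relative error in gradients*, arXiv:2503.06628.

[16] Y. Wang and H.-K. Xu, *A new accuracy criterion for the contraction proximal point algorithm with two monotone operators*, J. Nonlinear Convex Anal. **16** (2015), 273–287.

[17] L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh, *An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem*, arXiv:2610.05742.
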